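# Minimax Control of Queues with Retransmissions: Distribution-Free Delay–Dropping Tradeoffs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Queues served by retransmission protocols are studied when no link is loaded above its capacity. Transmission times may have any law with finite mean and are not known in advance. Let $M$ be the mean total transmission time of a packet, $T$ the delay target and $y=M/T$. On one link with Poisson arrivals, dropping packets at age $T$ loses at most a fraction $y$, which is also the worst-case loss when there is no queue at all. The main result concerns networks of any size in steady state, with Poisson arrivals, random routes and preemptive service. The expected delay of every packet, given its route, its transmission times and whether it is delivered, must be at most $T$. The smallest loss that can be guaranteed in all such networks is $(1+o(1))\,y\ln(1/y)$ as $y\to0$. It is attained by processor sharing with link prices and random packet budgets. If routes and transmission times are known on arrival, the answer is exactly $y$. Without preemption it has order $\min\{1,ny\}$ on routes of $n$ hops. For hard deadlines with preemption it is determined within one logarithmic factor.

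## I. Introduction

A link that uses Automatic Retransmission reQuest (ARQ) turns channel errors into random service times. Their law depends on the code, the combining method and the fading. It is seldom known accurately, and it can have infinite variance [2]. A transmitter without channel state information (CSI) discovers that a packet is expensive only by spending time on it. Its remedy is to drop the packet, and the designer needs to know how many packets a given delay target will cost.

Giovanidis, Wunder and Bühler [1] pose this question for one slotted queue with a known sequence of success probabilities. They derive structural properties of optimal policies and compare them numerically with simple truncation rules. A related problem of stopping service under congestion is treated in [3]. For Markovian queues, tradeoffs between queue length and lost traffic or reward are found in [4], [5], and a diffusion approximation of the work lost to deadlines is given in [6]. For several hops, [7] and [8] optimize the allocation of ARQ rounds in specific channel models. In [9], link prices and per-packet decisions are shown to be optimal when link resources are constrained only on average, while [10] is near-optimal when each link carries many packets per slot. End-to-end delay bounds for heavy-tailed traffic appear in [11]. They need spare capacity and tail assumptions, and they grow superlinearly with the number of hops.

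Here we determine what can be guaranteed for all protocols and all topologies, at all loads up to and including capacity. Classical tools give a first answer. Reject a fraction $\theta$ of the arrivals, use processor sharing [15]–[17], and drop a packet after $\theta T$ units of service. Each packet then has expected delay at most $T$. The loss is at most $\theta+y/\theta$, or $2\sqrt y$ for the best $\theta$. We show that the true worst-case loss for this guarantee, with Poisson arrivals and preemption, is asymptotically

$$y\ln(1/y),$$

with leading constant one and no dependence on the size of the network. The logarithm is absent on a single link, and it is absent in every network if routes and transmission times are known on arrival. The nonpreemptive service assumed in [1] costs nothing in the worst case on one link, but it costs a factor of order $n$ on $n$ hops.

Sections II and III give the model and the minimax problem. Section IV contains the policies and their guarantees, including one for the exact model of [1], and Section V draws design rules from them. Section VI gives the matching lower bounds and Section VII concludes. All proofs are in the Appendix.

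## II. Links and Networks with Retransmissions

### A. The slotted link

In the model of [1], a packet arrives in each slot with probability $\lambda\in(0,1)$ and can be sent from the next slot on. Packets are served in order of arrival. The $k$-th attempt succeeds with probability $q_k$, so the number $S$ of attempts that a packet needs satisfies
$$\Pr(S>k)=\prod_{i\le k}(1-q_i).$$
Every law on the positive integers arises in this way. We write $M=\mathbf ES$ and call $\rho=\lambda M$ the load.

Before each attempt the controller decides whether a failure will lead to a retransmission or to a drop. The queue starts empty, and the cost is $\bar U+\delta\bar\Delta$. Here $\bar U$ is the average queue length, $\bar\Delta$ the average number of drops per slot, and $\delta>0$. The *$L$-truncating policy* of [1] drops after a failure exactly when the queue holds at least $L$ packets.

### B. Networks

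A network has finitely many links of unit speed and runs in continuous time. Packets arrive in a Poisson process of rate $\lambda$. Each has an *itinerary*
$$\omega=\big((j_1,S_1),\dots,(j_H,S_H)\big),$$
meaning that it needs transmission time $S_h\ge0$ on link $j_h$, for $h=1,\dots,H$ in this order. The links of a route are distinct, and $H$ is bounded.

Itineraries are independent and identically distributed. Their law is otherwise arbitrary. Routes may be random, which covers any mixture of flows, and the times of one packet on different hops may be dependent. Put
$$M=\mathbf E\sum_hS_h,\qquad \rho_j=\lambda\,\mathbf E\sum_hS_h\mathbf 1\{j_h=j\},\qquad\text{so that}\quad\sum_j\rho_j=\lambda M. \tag{1}$$
The network is *admissible* if $\rho_j\le1$ for all $j$.

A policy divides all or part of each link's capacity among the packets waiting for that link, and it may drop any packet at any time. It may use the law of the network, private randomness and the whole observed past. It does not know the unserved part of any itinerary. The end of a hop, and whether and where the packet continues, are learned when the hop finishes.

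A policy is *nonpreemptive* if a link that has started a packet starts no other until that packet has finished the hop or has been dropped. Networks are considered in steady state, and probabilities concerning packets refer to a typical packet.

## III. A Minimax Problem with Per-Packet Delay Guarantees

As in [1], the delay $D$ of a packet runs from its arrival to its delivery or drop. Let $F$ be the indicator of a drop. The *loss* of a policy is $\Pr(F=1)$.

**Definition 1** *A policy meets the **hard guarantee** $T$ if $D\le T$ almost surely. It meets the **mean guarantee** $T$ if $\mathbf E[D\mid\omega,F]\le T$ almost surely.*

The hard guarantee implies the mean guarantee. The mean guarantee is much stronger than a bound on the overall average delay, because it also protects packets with long routes or many retransmissions.

**Definition 2** *For $0<y<1$ and $n\ge1$ let*
$$\varepsilon_n(y)=\sup_{\text{networks}}\ \inf_{\text{policies}}\ \Pr(F=1).$$
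*The supremum is over admissible networks with $H\le n$ and $M\le yT$. The infimum is over policies that meet the mean guarantee $T$. Put $\varepsilon_\infty=\sup_n\varepsilon_n$.*

Rescaling time shows that the value of $T$ is irrelevant. We use three variants:

- $\varepsilon_n^{\rm hard}$ requires the hard guarantee.
- $\varepsilon_n^{\rm np}$ allows only nonpreemptive policies.
- $\varepsilon_n^{\rm csi}$ reveals each itinerary to the policy on arrival.

Throughout, $\Lambda=\ln(1/y)$.

All four quantities are at least $y$. Indeed, take one link and $T_1>T$, and let a packet need time $T_1$ with probability $yT/T_1$ and no time otherwise. Every long packet must be dropped, and we may let $T_1\downarrow T$. This is the extremal case of Markov's inequality, and it involves no queueing. We call it the *Markov bound*.

## IV. Guarantees Valid for Every Protocol

### A. A single link

Suppose that packets are served in order and dropped at age $T$. With service times $S_k$ and interarrival times $a_k$, the waiting times obey the bounded Lindley recursion (compare [12])
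$$W_1=0,\qquad W_{k+1}=\big(\min\{W_k+S_k,\,T\}-a_k\big)^+ . \tag{2}$$
We treat two cases together. In the real case let $\mathcal X=[0,\infty)$ and $T'=T$. In the integer case, where $T$ and all variables are integers, let $\mathcal X=\{1,2,\dots\}$ and $T'=T+1$.

**Lemma 1** *Let $(a_k)$ and $(S_k)$ be independent i.i.d. nonnegative sequences with $\mathbf ES\le\mathbf Ea<\infty$. Suppose that $T'+\gamma>0$ and that, for all $x\in\mathcal X$,*
$$x+\gamma\ge0,\qquad \mathbf E[a-x-\gamma;\ a\ge x]\le\mathbf Ea\,\Pr(a\ge x). \tag{3}$$
*Then, for all $k$ and all $x\in\mathcal X$,*
$$\Pr(W_k+x>T)\le\frac{x+\gamma}{T'+\gamma}.$$

The proof is Kingman's induction [13] with a linear function in place of an exponential one. It can also be read as a maximal inequality for the dual random walk of [14]. We have not found the following consequence in the literature.

**Theorem 1** *Consider one link with renewal arrivals and load at most one. Serve the packets in order and drop them at age $T$.*

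*(a) Suppose that the interarrival time satisfies $\mathbf E[a-x\mid a\ge x]\le\mathbf Ea$ for all $x\ge0$, as it does for Poisson and for periodic arrivals. Then a packet that needs time $s$ is dropped with probability at most $s/T$, and the loss is at most $M/T$.*

*(b) On the slotted link with integer $T\ge1$, these bounds become $(s-1)/T$ and $(M-1)/T$.*

*In both cases no policy guarantees a smaller loss for all service laws with a given mean $M\le T$.*

Thus, in the worst case, a fully loaded link loses no more than a link that every packet has to itself. The same lemma applies to the cost of [1]. Define
$$J^\circ(\delta)=\min_{L\ge1}\Big\{\frac{L-1}2+\lambda+\frac{\delta\lambda(1-\lambda)}L\Big\}, \tag{4}$$
and let the integer $L^\circ$ attain the minimum.

**Theorem 2** *On the slotted link, for every sequence $\{q_k\}$ with $\rho\le1$, the $L$-truncating policy satisfies*
$$\bar U\le\frac L2+\lambda,\qquad\bar\Delta\le\frac{\lambda(\rho-\lambda)}{L-1+\lambda}. \tag{5}$$
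*Hence the $(L^\circ+1)$-truncating policy costs at most $J^\circ(\delta)+1$ for every such protocol. For the protocol $q_k\equiv\lambda$, no policy costs less than $J^\circ(\delta)$.*

Up to one packet of queue length, memoryless ARQ at capacity is therefore the worst protocol, and a threshold that depends only on $\lambda$ and $\delta$ is minimax.

### B. Networks

Giving each hop an equal share of the deadline extends Theorem 1 to networks.

**Corollary 1** *Every admissible network with $H\le n$ has a nonpreemptive policy that meets the hard guarantee $T$ with loss at most $nM/T$.*

The next policy removes the dependence on $n$.

**Definition 3** *The **budget policy** with parameters $T,y$ and link prices $p_j\ge1$ works as follows.*

1. *Each link shares its capacity equally among the packets present.*
2. *Each arriving packet draws an independent budget $B=(T-bE)^+$, where $b=T/\Lambda$ and $E$ is exponential with mean one.*
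3. *A packet pays $p_j$ per unit of service on link $j$. It is dropped when it needs more service and its budget is spent.*

*Let $r_j$ be the load that link $j$ carries under this rule. The prices are **consistent** if $p_j=1/(1-r_j)$ for all $j$.*

**Theorem 3** *Consider any admissible network with $M\le yT$, where $0<y<1$.*

*(a) Consistent prices exist. With them, the budget policy meets the mean guarantee $T$ and has loss at most $y(1+\Lambda)$. Moreover,*
$$\Pr(D>xT\mid\omega,F)\le xe^{1-x}\qquad(x\ge1). \tag{6}$$

*(b) The hard guarantee $T$ can be met with loss at most $y(1+\Lambda)(2+\Lambda)$.*

*(c) If itineraries are known on arrival, then for every $y'>y$ the mean guarantee $T$ can be met with loss at most $y'$.*

The proof uses the product form of processor-sharing networks [15]–[17]. Link prices are a standard device [9], [18], and thresholds with an exponential density are familiar from the rent-or-buy problem [19]. The two combine as follows. At consistent prices, all the service saved by dropping is worth at most $M$ per arriving packet. The law of $B$ makes a drop save service worth at least $b$ on average, whatever the itinerary, apart from a correction for zero budgets. Hence drops must be rare.

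## V. Design Rules for an Unknown Protocol

On one link that is not overloaded, the worst-case guarantees require no estimate of $\{q_k\}$. A deadline suffices for Theorem 1. A queue-length threshold near $\sqrt{2\delta\lambda(1-\lambda)}$ suffices for Theorem 2.

On routes with fewer than $1+\Lambda$ hops, Corollary 1 gives the better bound, and its policy needs no preemption. On longer routes the budget policy gives the better bound for the mean guarantee. It keeps one number per packet and one per link. The protocol enters only through a bound on $M$ and through the idle fraction of each link. We prove that consistent prices exist, but we do not analyse a procedure for finding them.

Theorem 3 also gives a guarantee in overload. Suppose that fixed, possibly randomized, retry limits bring all loads down to at most one and lose a fraction $\varepsilon_0$. Applying the theorem to the truncated itineraries yields the mean guarantee with total loss at most $\varepsilon_0+y(1+\Lambda)$.

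## VI. Optimal and Suboptimal Worst-Case Tradeoffs

The lower bound rests on the number of packets needed to keep a series of links busy. For independent standard Brownian motions $Z_1,\dots,Z_\ell$ let
$$g_\ell=\mathbf E\max_{0=s_0\le\dots\le s_\ell=1}\ \sum_{i=1}^\ell\big(Z_i(s_i)-Z_i(s_{i-1})\big).$$
Glynn and Whitt [20] introduced this maximum for queues in series. It is distributed as the largest eigenvalue of an $\ell\times\ell$ Gaussian unitary matrix with entries of unit variance [21]. We use only the resulting facts
$$g_\ell>0\quad(\ell\ge2),\qquad g_\ell/\sqrt\ell\to2\quad(\ell\to\infty). \tag{7}$$

**Lemma 2** *For $\ell\ge2$ and $\eta\in(0,1)$ there is $\theta_0>0$ with the following property. Let $\ell$ links in series have independent exponential service times of rate $\mu$, each link after the first being fed only by its predecessor. Suppose that under some policy the last link completes packets at rate $(1-\theta)\mu$, where $\theta\le\theta_0$. Then the mean number of packets at these links is at least $(1-\eta)g_\ell^2/(4\theta)$.*

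We can now state the main result.

**Theorem 4** *As $y\to0$,*
$$\varepsilon_\infty(y)=(1+o(1))\,y\ln(1/y). \tag{8}$$
*The same holds for $\varepsilon_n(y)$ whenever $n/\Lambda\to\infty$. There is also an absolute constant $c>0$ such that, for all $n$ and $y$,*
$$c\,y\min\{n,1+\Lambda\}\le\varepsilon_n(y)\le y\min\{n,1+\Lambda\}. \tag{9}$$
*Furthermore, $\varepsilon_1(y)=\varepsilon_n^{\rm csi}(y)=y$, and*
$$\varepsilon_n(y)\le\varepsilon_n^{\rm hard}(y)\le y\min\{n,(1+\Lambda)(2+\Lambda)\}.$$

The networks that force (8) are cascades of slower and slower memoryless links, which a packet leaves at a random stage. Every stage needs a long queue to stay busy. The few packets that will cross all stages cannot be recognized in advance, so they wait in all of these queues. The bound holds for policies that know the law and observe every queue. It matches the budget policy, whose dropping decisions use no queue lengths.

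**Theorem 5** *There is an absolute constant $c>0$ such that, for all $n$ and $y$,*
$$c\min\{1,ny\}\le\varepsilon^{\rm np}_n(y)\le\min\{1,ny\}.$$
*The lower bound holds on one fixed route with independent, identically distributed transmission times. The upper bound holds even with the hard guarantee.*

For example, let $n$ be about $1/y$ and let $y\to0$. Then on some line of $n$ links every nonpreemptive policy that meets the mean guarantee loses a fixed fraction of the packets, while the loss of the budget policy tends to zero.

## VII. Conclusions

We have determined the worst-case delay–dropping tradeoff over all retransmission protocols in admissible networks with Poisson arrivals. Under the mean guarantee, the loss is exactly $M/T$ on one link and asymptotically $(M/T)\ln(T/M)$ over all networks. Advance knowledge of itineraries removes the logarithm. Forbidding preemption replaces it by a factor of the order of the number of hops.

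Two questions remain open. For hard deadlines on long routes, our bounds leave a gap between $y\Lambda$ and $y\Lambda^2$. Also, the logarithmic lower bound uses routes that are not known in advance, or equivalently a fixed route with dependent transmission times. We do not know whether the logarithm is necessary when routes are known and hops are independent.

## Appendix

### A. Proofs of Lemma 1, Theorem 1 and Corollary 1

*Proof of Lemma 1:* If $x>T$, the claimed bound is at least one. Let $x\le T$ and use induction on $k$. For $k=1$ the probability is zero.

By (2), the event $W_{k+1}+x>T$ occurs exactly when $a_k<x$ and $W_k+(x-a_k+S_k)>T$. When $a_k<x$, the number $x-a_k+S_k$ lies in $\mathcal X$. The pair $(a_k,S_k)$ is independent of $W_k$. Writing $m=\mathbf ES$, the induction hypothesis and (3) give
$$
\begin{aligned}
(T'+\gamma)\Pr(W_{k+1}+x>T)&\le\mathbf E[x+\gamma+m-a;\ a<x]\\
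&=x+\gamma-(\mathbf Ea-m)+\mathbf E[a-x-\gamma-m;\ a\ge x]\\
&\le x+\gamma-(\mathbf Ea-m)\Pr(a<x)\ \le\ x+\gamma .\qquad\blacksquare
\end{aligned}
$$

*Proof of Theorem 1:* Packet $k$ is dropped exactly when $W_k+S_k>T$, and $S_k$ is independent of $W_k$. Part (a) is the real case of Lemma 1 with $\gamma=0$.

On the slotted link, $a$ is geometric on $\{1,2,\dots\}$, so $\mathbf E[a-x+1\mid a\ge x]=\mathbf Ea$ for every integer $x\ge1$. Part (b) is the integer case with $\gamma=-1$.

The example behind the Markov bound shows that (a) is sharp. For (b), take $S=T+1$ with probability $(M-1)/T$ and $S=1$ otherwise. ∎

*Proof of Corollary 1:* Put $\tau=T/n$. A packet that arrives at time $t$ becomes eligible for its $h$-th hop at time $t+(h-1)\tau$. It is dropped if that hop is unfinished at time $t+h\tau$. Each link serves packets in order of eligibility. The hard guarantee holds. The network empties during every arrival gap longer than $T$, so it has a steady state.

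Fix a link $j$, and imagine that packets dropped upstream still appear there at their eligibility times. The packets that visit $j$ on their $h$-th hop form independent Poisson processes for different $h$, because no route repeats a link. Shifting and merging these processes gives a Poisson process with i.i.d. service times and load $\rho_j\le1$. By Theorem 1(a), this imagined link drops packets at rate at most $\rho_j/\tau$.

Removing a packet amounts to setting its service time to zero, and (2) is monotone. Hence every packet dropped at the real link is also dropped at the imagined one. By (1), the total drop rate is at most $\lambda M/\tau$. ∎

### B. Proof of Theorem 2

*Proof:* Let $1+W_k$ be the queue length in the first service slot of packet $k$. Whether a packet is removed in a slot, by delivery or by a drop, is independent of the arrival in that slot. We may therefore give each packet its own independent Bernoulli($\lambda$) variables. The variables $\xi_1,\xi_2,\dots$ are the arrivals in those of its service slots in which it is not removed. A further variable $1-\beta_k$ is the arrival in the slot of its removal.

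Put $V_k=\xi_1+\dots+\xi_{S_k-1}$. Let $Y_k$ be the number of packets that packet $k$ leaves behind, not counting an arrival in the slot of its removal. Then
$$Y_k=\min\{W_k+V_k,\ L-1\},\qquad W_{k+1}=(Y_k-\beta_k)^+ .$$
This is (2) with $T=L-1$, and $\mathbf EV=\rho-\lambda\le1-\lambda=\mathbf E\beta$. Condition (3) holds with $\gamma=\lambda-1$: its second part is an equality for $x=1$, and both sides vanish for $x\ge2$. Lemma 1 gives
$$\Pr(W_k+x\ge L)\le\frac{x-1+\lambda}{L-1+\lambda}\qquad(x=1,2,\dots). \tag{10}$$

Packet $k$ is dropped exactly when $S_k\ge2$ and $W_k+1+\xi_1+\dots+\xi_{S_k-2}\ge L$. By (10), this has probability at most $\lambda\mathbf E(S-1)/(L-1+\lambda)$. Multiplying by the arrival rate gives the bound on $\bar\Delta$.

For $1\le i\le L-1$, apply (10) with $x=V_k+i$. Since $\rho\le1$, this gives $\Pr(Y_k\ge L-i)\le i/(L-1+\lambda)$. Summing over $i$ gives $\mathbf EY_k\le L/2$.

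Let $C_t$ be the queue length in slot $t$ after any removal and before any arrival. Up to any time, the number of arrivals that find $i$ packets differs by at most one from the number of removals that leave $i$ packets. The arrival in slot $t$ is independent of $C_t$. Hence the long-run averages of $\mathbf EC_t$ and $\mathbf EY_k$ agree, and $\bar U\le L/2+\lambda$. This proves (5). Substituting $L=L^\circ+1$ gives the cost bound.

Now let $q_k\equiv\lambda$. The $L$-truncating policy gives probability $(1-\lambda)/L$ to queue length $0$, probability $1/L$ to each of $1,\dots,L-1$, and probability $\lambda/L$ to $L$. Its cost is the expression in braces in (4).

Take any policy of finite cost, and a limit point of its expected frequencies of queue lengths and actions. Let $u_0$ be the frequency of the empty queue. For $l\ge1$, let $u_l$ and $v_l$ be the frequencies of length $l$ with the decisions to continue and to drop. These numbers sum to one, because the mean queue length is finite. Equating upward and downward crossings gives
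$$\lambda u_0=(1-\lambda)(\lambda u_1+v_1),\qquad \lambda u_{l-1}=\lambda u_l+v_l\quad(l\ge2).$$
Since $u_l\to0$, it follows that
$$u_l=\sum_{L>l}\frac{v_L}\lambda\quad(l\ge1),\qquad u_0=(1-\lambda)\sum_{L\ge1}\frac{v_L}\lambda .$$
These are the frequencies of the $L$-truncating policies, mixed with weights $Lv_L/\lambda$. By Fatou's lemma, the cost of the policy is at least $J^\circ(\delta)$. ∎

### C. Proof of Theorem 3

We use the product form of processor-sharing networks [15], [16, Ch. 3], [17] in the following form. Let arrivals be Poisson of rate $\lambda$, let the itineraries be i.i.d. with law $P$, and let the link loads be $r_j<1$. Describe a packet by its itinerary $\omega$ and the total service $x$ that it has received. Then there is a steady state with two properties.

- The numbers $N_j$ of packets at the links are independent, and $\Pr(N_j=i)=(1-r_j)r_j^i$.
- Given these numbers, the packets at link $j$ are independent. Each has law $\lambda P(d\omega)\,dx/r_j$ on the pairs $(\omega,x)$ that lie at $j$.

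This result is often stated for countably many packet types. Its partial balance identity is the same for any $P$: the density $\prod_jN_j!$, multiplied by the speed of any one packet, equals the density of the configuration without that packet.

*Proof:* *Step 1: consistent prices.* The budget has distribution function
$$\Phi(u)=\min\{1,e^{(u-T)/b}\}\quad(u\ge0),\qquad\Phi(0)=y.$$
For $r$ in the box $\prod_j[0,(1-y)\rho_j]$, set $p_j=1/(1-r_j)$. On hop $h$ a packet then receives service
$$\min\Big\{S_h,\ \frac1{p_{j_h}}\Big(B-\sum_{i<h}p_{j_i}S_i\Big)^+\Big\}.$$
This amount does not depend on the queues. It is continuous in $r$, at most $S_h$, and zero if $B=0$. By dominated convergence, the carried loads define a continuous map from the box to itself. Brouwer's theorem gives a fixed point, which we use from now on.

*Step 2: loss.* Let $C=\sum_hp_{j_h}S_h$ be the price of the whole itinerary. The packet is dropped exactly when $B<C$, and its unserved part has price $(C-B)^+$. Work for link $j$ is discarded at rate $\rho_j-r_j$. Since $\rho_j\le1$,
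$$\lambda\,\mathbf E(C-B)^+=\sum_j\frac{\rho_j-r_j}{1-r_j}\le\sum_j\rho_j=\lambda M. \tag{11}$$
On the other hand, $\Phi\ge b\Phi'$ almost everywhere on $(0,\infty)$, and $B$ is independent of $C$. Therefore
$$\mathbf E[(C-B)^+\mid C]=\int_0^C\Phi(u)\,du\ge b\big(\Phi(C)-y\big). \tag{12}$$
Together, (11) and (12) give
$$\Pr(F=1)\le\mathbf E\Phi(C)\le y+M/b\le y(1+\Lambda).$$

*Step 3: delay.* Apply the product form to the truncated itineraries, labelled by $(\omega,B)$. Consider packets with a given label, and with attained service in $dx$, that share link $j$ with exactly $i$ others. Their mean number is $(i+1)(1-r_j)r_j^i\,dx$ times the arrival rate of the label, and they advance at speed $1/(i+1)$.

Hence, given $(\omega,B)$, the number $G(x)$ of packets at a packet's link when its attained service passes $x$, itself included, is geometric on $\{1,2,\dots\}$. Its mean is the price $p(x)$ of that link. Since $D=\int G(x)\,dx$,
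$$\mathbf E[D\mid\omega,B]=\int p(x)\,dx=\min\{C,B\}=:C_0\le T.$$
The pair $(\omega,B)$ determines $F$, so the mean guarantee holds.

If $G$ is geometric with mean $p$ and $0\le u<1$, then
$$\mathbf Ee^{uG/p}=\frac1{1-p(1-e^{-u/p})}\le\frac1{1-u}.$$
If $C_0=0$, then $D=0$. Otherwise, Jensen's inequality for the probability measure $p(x)\,dx/C_0$ gives
$$\mathbf E[e^{uD/C_0}\mid\omega,B]\le\frac1{1-u}.$$
Markov's inequality with $u=1-1/x$, for the $x$ of (6), proves (6) and completes part (a).

*Step 4: hard deadlines.* Apply (a) with $T_0=T/(1+\Lambda)$ and $y_0=y(1+\Lambda)<1$. In addition, drop any packet that reaches age $T$ and replace it by a dummy. Sample the rest of the dummy's itinerary from the conditional law, and leave its share of capacity unused.

With the dummies included, the system has the law analysed above. By (6) with $x=1+\Lambda$, the loss is at most
$$y_0\big(1+\ln(1/y_0)\big)+(1+\Lambda)e^{-\Lambda}\le y(1+\Lambda)(2+\Lambda).$$

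*Step 5: known itineraries.* Fix $\eta\in(0,1)$. Let $f$ be continuous and nonincreasing, equal to $1-\eta$ on $[0,(1-\eta)T]$ and to $0$ on $[T,\infty)$. Admit a packet with probability $f(C)$, and serve all admitted packets in full by processor sharing.

Step 1, applied to the box $\prod_j[0,(1-\eta)\rho_j]$, gives consistent prices. Step 3 gives the mean guarantee. As in (11), $\mathbf E[C(1-f(C))]\le M$. The loss $\mathbf E[1-f(C)]$ is therefore at most $\eta+y/(1-\eta)$, which tends to $y$ as $\eta\to0$. ∎

### D. Proofs of Lemma 2 and Theorem 4

*Proof of Lemma 2:* Rescale time so that $\mu=1$. Service times are exponential and hidden, so under any policy the completions at a link have intensity at most one. They can be realized as subsets of the points of independent unit-rate Poisson processes $P_1,\dots,P_\ell$.

Let $N_i$ be the number of packets at link $i$ at time $0$, and let $A_i(s)$ count its completions in $(0,s]$. Fix $0=s_0\le\dots\le s_\ell=t$. Then $A_1(s_1)\le P_1(0,s_1]$ and, whatever is dropped,
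$$A_i(s_i)\le N_i+A_{i-1}(s_{i-1})+P_i(s_{i-1},s_i]\qquad(i\ge2).$$
Add these inequalities, minimize over the $s_i$ on each sample path, and take expectations. This gives
$$(1-\theta)t\le\mathbf E\sum_iN_i+t-\Gamma(t),$$
where
$$\Gamma(t)=\mathbf E\max_{0=s_0\le\dots\le s_\ell=t}\sum_i\big(s_i-s_{i-1}-P_i(s_{i-1},s_i]\big).$$

By Donsker's theorem, $\Gamma(t)/\sqrt t\to g_\ell$ as $t\to\infty$. The required uniform integrability follows from Doob's $L^2$ inequality. Thus
$$\mathbf E\sum_iN_i\ge(g_\ell-o(1))\sqrt t-\theta t,$$
where the error term depends only on $\ell$ and $t$. If $\theta>0$, take $t=g_\ell^2/(4\theta^2)$. If $\theta=0$, letting $t\to\infty$ shows that the mean is infinite. ∎

*Proof of Theorem 4:* The upper bounds are Corollary 1 and Theorem 3. With the Markov bound they give the two exact values. It remains to prove the lower bounds in (8) and (9).

Fix $\sigma\in(0,1)$, $\eta\in(0,1)$ and integers $\ell\ge2$, $K\ge1$. Build a network with $\lambda=1$ and stages $k=0,\dots,K-1$. Stage $k$ is a series of $\ell$ links with independent exponential service times of rate $\sigma^k$. Packets enter at stage $0$. After each stage but the last, an independent coin sends the packet to the next stage with probability $\sigma$. Otherwise the packet is delivered.

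Every link has load one, so $M=K\ell$, and routes have at most $K\ell$ hops. Put $T=K\ell/y$. Consider a policy that meets the mean guarantee and has loss $\varepsilon$.

Let $d_k$ be its drop rate in stage $k$, so that $\sum_kd_k=\varepsilon$. By conservation of flow, the last link of stage $k$ completes packets at rate $\sigma^k-e_k$, where
$$e_k=\sum_{i\le k}\sigma^{k-i}d_i\le\varepsilon,\qquad\sum_ke_k\le\frac\varepsilon{1-\sigma}. \tag{13}$$
Suppose that $\varepsilon\le\theta_0\sigma^K$. Then Lemma 2 applies to every stage, with $\theta=e_k/\sigma^k$. Let $D_k$ be the time that a packet spends in stage $k$, with $D_k=0$ if it never gets there. By Little's law,
$$\mathbf ED_k\ge(1-\eta)\frac{g_\ell^2\,\sigma^k}{4e_k}.$$

Let $R_k$ be the event that the itinerary of the packet contains stage $k$. Then $\Pr(R_k)=\sigma^k$, and $D_k=0$ outside $R_k$. The value of $D_k$ is fixed before the coin that follows stage $k$, or any later coin of this packet, is revealed. Therefore
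$$\mathbf E[D_k\mid R_{K-1}]=\mathbf E[D_k\mid R_k]=\sigma^{-k}\,\mathbf ED_k.$$
The event $R_{K-1}$ is determined by $\omega$. The mean guarantee, the Cauchy–Schwarz inequality and (13) now give
$$\frac{K\ell}y\ge\mathbf E[D\mid R_{K-1}]\ge(1-\eta)\frac{g_\ell^2}4\sum_k\frac1{e_k}\ge(1-\eta)\frac{g_\ell^2}4\cdot\frac{K^2(1-\sigma)}\varepsilon .$$
We have shown that, whenever $n\ge K\ell$,
$$\varepsilon_n(y)\ge\min\Big\{\theta_0\sigma^K,\ (1-\eta)\frac{g_\ell^2}{4\ell}(1-\sigma)Ky\Big\}. \tag{14}$$

For (8), keep $\ell,\sigma,\eta$ fixed and take $K=\lfloor(1-\eta)\Lambda/\ln(1/\sigma)\rfloor$. Then $K\ell=O(\Lambda)$. Also $\sigma^K\ge y^{1-\eta}$, so the second term in (14) is the smaller one for small $y$. Hence, if $n/\Lambda\to\infty$,
$$\liminf_{y\to0}\frac{\varepsilon_n(y)}{y\Lambda}\ge(1-\eta)^2\,\frac{g_\ell^2}{4\ell}\cdot\frac{1-\sigma}{\ln(1/\sigma)}.$$
By (7), the right side tends to one as $\eta\to0$, $\sigma\to1$ and $\ell\to\infty$.

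For (9), take $\ell=2$, $\sigma=\eta=1/2$ and $K=\lfloor\min\{n,\Lambda\}/2\rfloor$. If $K=0$, then $\min\{n,1+\Lambda\}<3$ and the Markov bound suffices. Otherwise
$$K\ge\tfrac16\min\{n,1+\Lambda\},\qquad 2^{-K}\ge\sqrt y\ge\tfrac12y(1+\Lambda),$$
and (14) gives the claim. ∎

### E. Proof of Theorem 5

*Proof:* The upper bound is Corollary 1. For $n=1$ the lower bound is the Markov bound, so let $n\ge2$.

Take $n$ links in series with $\lambda=1$, and put $\kappa=2500/y$. Independently on each hop, a packet is *long* with probability $1/\kappa$. A long packet needs an exponential time of mean $\kappa$ on that hop, and any other packet needs no time. All loads equal one, $M=n$, and we set $T=n/y$.

Consider a nonpreemptive policy that meets the mean guarantee and has loss $\varepsilon$. Suppose, for a contradiction, that
$$\varepsilon\le\min\Big\{\frac1{100},\ \frac n{200\kappa}\Big\}. \tag{15}$$

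Let $d_i$ be the drop rate at link $i$. That link starts packets at rate at least $1-\varepsilon$, and a fraction $1/\kappa$ of them are long. It therefore completes long packets at some rate $(1-\theta_i)/\kappa$ with
$$\theta_i\le\varepsilon+\kappa d_i .$$
Realize these completions as subsets of the rings of independent Poisson clocks of rate $1/\kappa$. Call a link *blocked* while it holds a long packet that it has started. At a fixed time, link $i$ is unblocked with probability at most $\theta_i$. The expected number of its rings in $(0,\kappa]$ that produce no completion is $\theta_i$.

Form $\lfloor n/2\rfloor\ge n/3$ disjoint pairs of consecutive links. Since $\sum_id_i=\varepsilon$, (15) shows that at least $n/6$ of these pairs satisfy $\kappa(d_i+d_{i+1})\le0.03$. Fix such a pair $(i,i+1)$.

With probability $(1-e^{-1})e^{-1}>0.23$, clock $i$ rings in $(0,\kappa]$ and clock $i+1$ does not. From this event remove the following five.

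1. Link $i+1$ is unblocked at time $0$.
2. Link $i$ is unblocked at time $\kappa$.
3. Some ring of clock $i$ in $(0,\kappa]$ produces no completion.
4. A packet is dropped at one of the two links during $(0,\kappa]$.
5. One of the first $\lfloor\kappa/20\rfloor$ packets that link $i$ starts after its first ring is long.

Their probabilities sum to at most
$$\theta_{i+1}+2\theta_i+\kappa(d_i+d_{i+1})+0.05\le3\varepsilon+3\kappa(d_i+d_{i+1})+0.05\le0.17 .$$
The remaining event has probability greater than $1/20$.

On that event, link $i+1$ is blocked throughout $[0,\kappa]$. Link $i$ completes a long packet, and it passes at least $\lfloor\kappa/20\rfloor$ further packets before it is blocked again. All of these packets are still at link $i+1$ at time $\kappa$. The mean number of packets at that link is thus at least $\kappa/400$.

Summing over the pairs and using Little's law gives
$$\mathbf ED\ge\frac{n\kappa}{2400}>\frac ny=T,$$
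a contradiction. So (15) fails, and $\varepsilon\ge\min\{1/100,\ ny/500000\}$. ∎
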